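# Asymmetric REINFORCE with Replay

Claude

*Autonomous unpublished manuscript*

### Global optimality without importance weights

**Abstract.** Asymmetric REINFORCE (AsymRE) trains a policy on stale rollouts with no importance correction, using a baseline that lies $\delta$ below the mean reward. Its convergence theory has been essentially tabular. We prove that it reaches global optimality for general smooth policies when rollouts are kept in a replay buffer with random eviction, initially filled with unscored samples from the base model. We assume compatible function approximation under the current policy only. The cost is polynomial in the coverage of the base model, and nothing is assumed about the Fisher matrix or the coverage of later iterates. Under the same assumptions, on-policy REINFORCE and its importance-corrected versions can fail forever. For rewards in $[0,1]$, our guarantee holds for general policies exactly when $\delta\ge1$. For log-linear policies, an analogous guarantee holds exactly when $\delta>0$.

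## 1 Introduction

Rollouts are the expensive part of reinforcement learning (RL) for language models, so they are often generated asynchronously and reused. The simplest way to train on them is to ignore their staleness. Arnal et al. (2025) studied this approach under the name *Asymmetric REINFORCE*. In the form they use for language models, data from a behavior policy $\mu$ enter through the objective

$$
J_\mu(\theta)=\mathbb E_{x\sim\rho,\;y\sim\mu(\cdot|x)}\Big[\big(r(x,y)-V^\mu(x)+\delta\big)\log\pi_\theta(y|x)\Big].\tag{1}
$$

Here $V^\mu(x)$ is the mean reward of $\mu$ on the prompt $x$, and $\delta$ is an *offset* (their $-\delta V$). They proved that tabular policies undergo a phase transition at $\delta=0$, and observed that a small positive offset keeps language models from collapsing. Their theory does not say what happens when parameters are shared, or what is gained by reusing samples.

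There are reasons to expect little. With shared parameters, even on-policy REINFORCE with exact gradients can converge to a bad policy when the reward is linear in the features (Lin et al., 2025). Without sharing, it can be exponentially slow from a good base model (Huang et al., 2026). Exact importance weights only reproduce these dynamics.

We show that leaving stale data uncorrected can be strictly better than correcting it. If old rollouts are evicted at random, the weighted buffer stays close to the current policy. Each new rollout then tilts the buffer slightly toward higher reward, and gradient ascent on the buffer follows the natural gradient path.

We prove the following.

- For general smooth policies and $\delta\ge1$, the last iterate competes with the best responses that the base model produces with probability $1/C$ (Theorem 1). With a finite buffer and group baselines, the cost is polynomial in $C$ and the other problem parameters (Theorem 2).
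- For log-linear policies, every $\delta>0$ suffices, although rollouts may then carry negative weights (Theorem 3).
- On problems covered by these theorems, on-policy training can fail, as can every staleness schedule with $\delta\le0$ (Theorem 4). Fitting one behavior policy at a time to convergence can also fail, however large the fixed offset is (Theorem 5).
- For general policies, the bound of Theorem 1 is false for every $\delta\in(0,1)$ (Theorem 6).

## 2 Related works

**Uncorrected off-policy training.** With nonnegative weights, maximizing (1) is reward-weighted regression (Dayan and Hinton, 1997). It converges globally in the absence of function approximation (Štrupl et al., 2021), and related objectives have been combined with replay in practice (X. B. Peng et al., 2019). Wang et al. (2026) treat finitely many steps per refresh for tabular bandits with positive rewards, and show that staleness can speed up convergence there. Mousavi-Hosseini and Erdogdu (2026) analyze uncorrected updates for separable linear models with one correct answer per prompt. Yao et al. (2025) interpret the offset as a regularizer. Cao et al. (2026) interpret it as pessimism and prove an offline statistical guarantee for a KL-regularized variant.

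**Global convergence.** Compatible function approximation is due to Sutton et al. (1999), and the natural policy gradient to Kakade (2001). Sample-based guarantees for general policies usually assume that errors transfer from the iterates to an optimal policy, or that the Fisher matrix is non-degenerate (Agarwal et al., 2021; Liu et al., 2020). The replay method of N. Peng et al. (2026) assumes coverage by the replay distribution.

The closest work is Huang et al. (2026). They ask for algorithms whose cost depends only on the coverage of the base model, and show that approximate mirror descent has this property. Our Lemma 2 is an instance of their principle. Their end-to-end guarantees concern log-linear policies, trained in nested loops against the probabilities of a reference policy. Ours cover nonconcave parameterizations and approximation error, with a single loop that never evaluates a reference or behavior probability. We do not improve their exponents in the log-linear case.

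**Related mechanisms.** Several ideas behind our analysis are known.

- Small reinforcement steps give replicator dynamics (Börgers and Sarin, 1997).
- Small changes to a likelihood objective give natural gradient steps (Cappé and Moulines, 2009; Ollivier et al., 2017).
- Geometric delays act as momentum (Mitliagkas et al., 2016).
- Stale negative samples can repel a policy without bound (Huo et al., 2026).

The second part of Theorem 1 uses the minorization argument of Neal and Hinton (1998). Our main new step is Lemma 1, which shows that gradient ascent tracks the buffer in KL divergence without any concavity.

## 3 Setting

Prompts $x\sim\rho$ and responses $y$ range over finite sets, whose sizes appear in no bound. A response may be a sequence of tokens. Rewards satisfy $r(x,y)\in[0,1]$. Policies $\pi_\theta(y|x)>0$ have parameters $\theta\in\mathbb R^d$. We write $\pi_t=\pi_{\theta_t}$ and call $\pi_0$ the *base model*.

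We write $\mathbb E_\pi$ for the average over $x\sim\rho$ and $y\sim\pi(\cdot|x)$, and $\mathbf E$ for the average over the randomness of training. The value of $\pi$ is $V^\pi=\mathbb E_\pi r$, and its advantage is $A^\pi(x,y)=r(x,y)-V^\pi(x)$.

**The benchmark.** For $C\ge1$, let

$$
r_C(x)=\max\big\{c:\ \pi_0\big(\{y: r(x,y)\ge c\}\mid x\big)\ge 1/C\big\},\qquad V_C^*=\mathbb E_{x\sim\rho}\,r_C(x).
$$

If $\pi_0$ gives the optimal responses mass at least $1/C$ on each prompt, then $V^*_C$ is the optimal value $V^*$. In general, Markov's inequality gives $V_C^*\ge V^*-\bar C/C$, where $\bar C$ is the mean reciprocal of that mass. The quantity $\bar C$ is the coverage coefficient of Huang et al. (2026).

**Assumption 1 (smoothness).** Each function $\theta\mapsto\log\pi_\theta(y|x)$ has an $L$-Lipschitz gradient.

**Assumption 2 (on-policy compatibility).** At each iterate $\theta$ there is a vector $w$ with $\|w\|\le B$ such that the residual $R=A^{\pi_\theta}-\langle w,\nabla\log\pi_\theta\rangle$ satisfies $\mathbb E_{\pi_\theta}R^2\le\varepsilon_0^2$ and, pointwise, $R\le\delta$.

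The pointwise condition is automatic if $\varepsilon_0=0$. It is also automatic if $\|\nabla\log\pi_\theta\|\le\Gamma$ and $\delta\ge1+B\Gamma$. The vector $w$ may vary arbitrarily between iterates and is never computed.

Assumption 2 holds with $\varepsilon_0=0$ for token-level tabular policies, with $w$ the vector of token advantages. It also holds for *log-linear policies*

$$
\pi_\theta(y|x)\propto\pi_0(y|x)\,e^{\langle\theta,\phi(x,y)\rangle},\qquad\|\phi\|\le1,\quad\theta_0=0,
$$

with *linear rewards* $r=\langle w,\phi\rangle$, $\|w\|\le B$.

## 4 Asymmetric REINFORCE with replay

A *group* from $\mu$ consists of a prompt $x\sim\rho$ and $G\ge2$ independent responses $y_i\sim\mu(\cdot|x)$. Its objective is

$$
\ell(\theta)=\frac1G\sum_{i=1}^Ga_i\log\pi_\theta(y_i|x),\qquad a_i=r(x,y_i)-\frac1{G-1}\sum_{j\ne i}r(x,y_j)+\delta,
$$

whose mean is $J_\mu(\theta)$. Including $y_i$ in the group average would only rescale $\delta$ and the learning rate. An *unscored* group has $a_i=\delta$.

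**Definition 1 (Replay AsymRE).** Fill a buffer with $M\ge2$ independent unscored groups from $\pi_0$. At each step $t=0,1,\dots$:

1. Overwrite a uniformly random slot with a new group from $\pi_t$.
2. Draw $m$ groups uniformly from the buffer, with replacement, and take a gradient ascent step of size $\eta$ on their average objective.

With $\alpha=1/M$, the algorithm takes the form

$$
\mathcal J_{-1}=\delta\,\mathbb E_{\pi_0}\log\pi_\theta,\qquad
\mathcal J_t=(1-\alpha)\mathcal J_{t-1}+\alpha J_{\pi_t},\qquad
\theta_{t+1}=\theta_t+\eta\big(\nabla\mathcal J_t(\theta_t)+e_t\big),\tag{2}
$$

where $e_t$ is the sampling error. We first study (2) for any $\alpha\in(0,1/2]$ and any errors satisfying $\mathbf E\|e_t\|^2\le\zeta^2$. The errors may be biased and dependent. *Exact gradients* means $\zeta=0$.

**Intuition.** For $\delta>0$ we have $\mathcal J_t=\delta\,\mathbb E_{\nu_t}\log\pi_\theta$, where

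$$
\nu_{-1}=\pi_0,\qquad\nu_t=(1-\alpha)\nu_{t-1}+\alpha q_t,\qquad q_t=\pi_t\,\big(1+A^{\pi_t}/\delta\big).\tag{3}
$$

The weighted buffer $\nu_t$ has mass one on each prompt, and it is nonnegative when $\delta\ge1$. Suppose the learner keeps up with it, so that $\pi_t\approx\nu_t$. Then $\nu_t-\nu_{t-1}\approx(\alpha/\delta)\,\nu_tA^{\nu_t}$, which is a small natural gradient step. The unscored groups make the buffer and the policy agree at the start.

This suggests describing a run of $n\ge1$ steps by two numbers:

$$
T=\frac{\alpha n}{\delta},\qquad\kappa=\frac{\alpha}{\eta\delta}.
$$

The first is the time elapsed along the natural gradient path. The second is the speed of the buffer relative to that of the learner.

**General policies.** Our main result makes this picture rigorous.

**Theorem 1 (Global optimality).** *Let $\delta\ge1$ and $\eta\delta L\le1/2$, and let Assumptions 1 and 2 hold.*

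1. *For every $C\ge1$, the iterates of (2) satisfy*
$$
V_C^*-\mathbf E\,V^{\pi_n}\le\frac{2\log(4C)}{T}+900\,CT\Big(\kappa B^2+4\varepsilon_0^2+\frac{\zeta^2}{\kappa}\Big).\tag{4}
$$
2. *With exact gradients, progress is retained: for all $0\le k<n\le t$,*
$$
V^{\pi_t}\ge\min_{k\le s<n}V^{\pi_s}-2(1-\alpha)^{n-k}.
$$

All proofs are in the appendix. With exact gradients and $\varepsilon_0=0$, the bound (4) gives accuracy $\varepsilon$ after $\tilde O(CLB^2/\varepsilon^3)$ steps. Here and below, $\tilde O$ hides logarithmic factors, and we take $B,L,\Gamma\ge1$ when stating costs.

For $\varepsilon_0>0$, tuning $T$ leaves an error $O(\varepsilon_0\sqrt{C\log(4C)})$. This is optimal up to the logarithm. Indeed, take a class with a single policy, which gives mass $1/C$ to a response of reward $\varepsilon_0\sqrt C\le1$ and the remaining mass to a response of reward $0$. Assumption 2 holds, and the gap is $\varepsilon_0\sqrt C(1-1/C)$.

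**From the recursion to the sampled algorithm.** Replay biases the gradient, because the parameters depend on the groups being reused. Theorem 1 allows biased errors, so a uniform concentration bound is enough.

**Theorem 2 (Finite buffer).** *Let $\delta=1$, let Assumptions 1 and 2 hold, and suppose $\|\nabla\log\pi_\theta\|\le\Gamma$. Let $C\ge1$ and $\varepsilon\in(0,1)$ satisfy $\varepsilon\ge c\,\varepsilon_0\sqrt{C\log(4C)}$, for a universal constant $c$. For any $G\ge2$ there are $M,m,\eta,n$ such that Replay AsymRE achieves $\mathbf E\,V^{\pi_n}\ge V_C^*-\varepsilon$, with*

$$
M+n=\tilde O\Big(\frac{d\,\Gamma^2B^2C^2}{\varepsilon^5}+\frac{LB^2C}{\varepsilon^3}\Big)\ \text{ groups generated},\qquad m=\tilde O\Big(\frac{\Gamma^2B^2C^2}{\varepsilon^4}\Big).
$$

**Small offsets.** Arnal et al. recommend an offset much smaller than one. The buffer $\nu_t$ can then be a signed measure, and a different argument is needed.

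For log-linear policies, let $F(\theta)=\mathbb E_x\mathrm{Cov}_{\pi_\theta(\cdot|x)}(\phi)$ be the Fisher matrix, and write $V(\theta)=V^{\pi_\theta}$. The weights have total mass $\delta$ on each prompt, so $\nabla^2\mathcal J_t=-\delta F$ regardless of their signs. Moreover, $\nabla J_{\pi_t}(\theta_t)=\nabla V(\theta_t)$. Hence $v_t=\nabla\mathcal J_t(\theta_t)$ satisfies

$$
v_0=\alpha\nabla V(\theta_0),\qquad v_{t+1}=(1-\alpha)\big(v_t-\delta\bar F_t(\theta_{t+1}-\theta_t)\big)+\alpha\nabla V(\theta_{t+1}),\tag{5}
$$

where $\bar F_t$ is the average of $F$ over the segment $[\theta_t,\theta_{t+1}]$. Thus replay performs momentum ascent on the true expected reward, with an extra friction $\delta F$. This friction changes sign at the critical baseline found by Arnal et al.

**Theorem 3 (Log-linear policies).** *Consider (2) for a log-linear policy.*

1. *Let the rewards be arbitrary, $\delta\ge0$ and $\eta\le1/(1+\delta)$. With exact gradients and for every $\alpha$, we have $V^{\pi_t}\ge V^{\pi_0}$ for all $t$, and $\nabla V(\theta_t)\to0$.*
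2. *Let the rewards be linear, $\delta>0$, $\eta\max(\delta,B)\le1/2$ and $\kappa\le1$. Then for every $C\ge1$,*
$$
V_C^*-\mathbf E\,V^{\pi_n}\le\frac{\log(4C)}T+23\,C\Big[\Big(T+\frac1\delta\Big)\kappa B^2+\frac{T\zeta^2}{\kappa^2}\Big].
$$
*In particular, Replay AsymRE reaches $V_C^*-\varepsilon$ at a cost polynomial in $d,B,C,1/\varepsilon,\delta$ and $1/\delta$.*

In the first part, the admissible learning rate does not shrink as the data become more stale.

## 5 Counterexamples

We now examine what happens when the ingredients of the algorithm are removed.

### 5.1 Bandits

Both examples in this subsection are log-linear, with linear rewards and $d=2$. Replay AsymRE therefore solves them for every $\delta>0$.

**Theorem 4 (Arbitrary staleness schedules).** *Let $\delta<1$ and $\delta_+=\max(\delta,0)$. There is a problem with two prompts, binary rewards, $B\le10$, and $V_C^*=1$ for $C=49/(1-\delta_+)^2$, on which every scheme*

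$$
\theta_{t+1}=\theta_t+\sum_{s\le t}\eta_{t,s}\nabla J_{\pi_s}(\theta_t),\qquad\eta_{t,s}\ge0,
$$

*has $V^{\pi_t}\le0.52$ for all $t$. If $\delta\le0$, this remains true when nonnegative multiples of $\nabla\mathcal J_{-1}(\theta_t)$ are added to the updates.*

So $\delta>0$ is necessary in Theorem 3(2), and for $\delta<1$ the unscored initial groups cannot be dropped. The theorem also covers refreshing the behavior policy every $N$ steps, for any $N$.

The expected on-policy update and the expected importance-corrected update both equal $\nabla V(\theta_t)$, whatever the baseline. They are therefore covered by the case $\delta=0$. For these two updates, failure on a realizable problem was already shown by Lin et al. (2025).

Large offsets do not repair the scheme that fits each behavior policy to convergence before refreshing it.

**Theorem 5 (Stage-wise fitting).** *For every $D\ge1$ there is a problem with one prompt, four responses, $B=2$, and $V_C^*=1$ for some $C=O(D^2)$, with the following property. For any offsets $\delta_t\in[1,D]$, the scheme $\theta_{t+1}=\arg\max_\theta J_{\pi_t}(\theta)$ has $V^{\pi_t}\le0.7$ for all $t$.*

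### 5.2 Sequence models

For an autoregressive policy, the weights below a given prefix can have negative total mass even when $\delta>0$. The friction on the subsequent tokens is then negative.

**Theorem 6 (Instability for small offsets).** *For each $\delta\in(0,1)$ there is a $T_0$ with the following property. Fix $T\ge T_0$ and $\kappa\in(0,1]$, and set $\alpha=\delta T/n$ and $\eta=T/(\kappa n)$. For every large even $n$, there is an autoregressive model with three parameters such that:*

- *Assumptions 1 and 2 hold with $L=O_\delta(\log n)$, $B=2$ and $\varepsilon_0=0$;*
- *$V_2^*=1$ and $V^{\pi_0}\ge5/8$;*
- *a single error of norm $1/n$ in (2) leads to $V^{\pi_n}\le1/2+o(1)$ as $n\to\infty$.*

Here $\eta\delta L\to0$, and the right side of (4) can be made arbitrarily small. So (4) fails for every $\delta\in(0,1)$, even with constants depending on $\delta$.

### 5.3 Discussion

For Replay AsymRE, the results separate three ranges of the offset.

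| Offset | Log-linear policies | General smooth policies |
|---|---|---|
| $\delta\le0$ | can be trapped (Theorem 4) | can be trapped (Theorem 4) |
| $0<\delta<1$ | globally optimal (Theorem 3) | can be unstable (Theorem 6) |
| $\delta\ge1$ | globally optimal (Theorem 3) | globally optimal (Theorem 1) |

At $\delta=0$, the total weight on a prompt changes sign. The value $\delta=1$ is the smallest offset for which no rollout can have negative weight.

## 6 Conclusion

A lowered baseline and a suitably initialized buffer with random eviction give REINFORCE a global guarantee that it lacks on-policy. The guarantee covers general smooth policies and requires coverage only from the base model. In this method, the buffer size sets the policy improvement step, and the learning rate sets how closely that step is followed.

**Limitations and open questions.** Assumption 2 is substantial, and we have not tested it or the algorithm on language models. The analysis covers single-turn generation and plain stochastic gradient steps. The exponents in Theorem 2 are probably not optimal. Theorem 5 does not cover finite stages. The scores in Theorem 6 are large, so that theorem leaves open a guarantee for $\delta<1$ in which $\kappa$ shrinks with $\Gamma$.

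## Appendix A. Proofs of Theorems 1, 2 and 3

We write $A_t=A^{\pi_t}$ and, for $\delta>0$, $\gamma=\eta\delta$ and $\beta=\alpha/\delta$. Then $\gamma=\alpha/\kappa$, $\beta=\eta\kappa$ and $T=\beta n$.

### A.1 Proof of Theorem 1

Since $\delta\ge1$, both $q_t$ and $\nu_t$ in (3) are policies, and $\nu_t\ge(1-\alpha)^{t+1}\pi_0>0$. Let

$$
\omega=\kappa B^2+4\varepsilon_0^2+\zeta^2/\kappa,\qquad K_t=\mathbb E_{\nu_t}\log\frac{\nu_t}{\pi_t}.
$$

**Lemma 1 (The policy tracks the buffer).** *For every $t\ge0$, $\mathbf E K_t\le4\omega/\delta^2$.*

*Proof.* Let $K_t^-=\mathbb E_{\nu_{t-1}}\log(\nu_{t-1}/\pi_t)$, so that $K_0^-=0$. Let $h_t=\mathbb E_{\nu_t}\nabla\log\pi_t$, so that $\theta_{t+1}=\theta_t+\gamma(h_t+e_t/\delta)$.

*Updating the buffer.* Put $\varrho=\nu_t/\pi_t$. Gibbs' inequality gives $\mathbb E_{\nu_{t-1}}\log\varrho\le K_t^-$. Since $q_t\ge0$,

$$
\mathbb E_{q_t}\log\varrho\le\mathbb E_{q_t}[\varrho-1]=\frac1\delta\,\mathbb E_{\nu_t}A_t.
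$$

Splitting $\nu_t$ as in (3) and applying Assumption 2 at $\theta_t$, we obtain

$$
K_t\le(1-\alpha)K_t^-+\beta\,\mathbb E_{\nu_t}A_t\le(1-\alpha)K_t^-+\beta B\|h_t\|+\beta\,\mathbb E_{\nu_t}R.\tag{6}
$$

Advantages and scores have mean zero under $\pi_t$, so $\mathbb E_{\pi_t}R=0$. Also, $e^z\le1+z+\frac54z^2$ for $z\le2$. The Donsker–Varadhan inequality therefore gives

$$
\mathbb E_{\nu_t}[2R/\delta]\le K_t+\log\mathbb E_{\pi_t}e^{2R/\delta}\le K_t+5\varepsilon_0^2/\delta^2 .
$$

Insert this in (6), move $\frac\alpha2K_t$ to the left, and divide by $1-\alpha/2\ge3/4$. Using $1-\alpha\le(1-\alpha/2)^2$, we get

$$
K_t\le\Big(1-\frac\alpha2\Big)K_t^-+\frac43\beta B\|h_t\|+\frac{4\alpha\varepsilon_0^2}{\delta^2}.
$$

Now $\frac43\beta B\|h_t\|\le\frac\gamma2\|h_t\|^2+\beta^2B^2/\gamma$, and $\beta^2/\gamma=\alpha\kappa/\delta^2$. Thus $U_t=K_t-\frac\gamma2\|h_t\|^2$ satisfies

$$
U_t\le\Big(1-\frac\alpha2\Big)K_t^-+\frac{\alpha}{\delta^2}\big(\kappa B^2+4\varepsilon_0^2\big).\tag{7}
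$$

*Updating the policy.* The function $f(\theta)=\mathbb E_{\nu_t}\log(\nu_t/\pi_\theta)$ is nonnegative and $L$-smooth, with $f(\theta_t)=K_t$ and $\nabla f(\theta_t)=-h_t$. Since $\gamma L\le1$,

$$
K_{t+1}^-=f(\theta_{t+1})\le K_t-\gamma\langle h_t,h_t+e_t/\delta\rangle+\frac\gamma2\|h_t+e_t/\delta\|^2=U_t+\frac{\alpha\|e_t\|^2}{2\kappa\delta^2}.\tag{8}
$$

Nonnegativity and smoothness also give $\|h_t\|^2\le2LK_t$. As $\gamma L\le1/2$, this yields $U_t\ge K_t/2$.

By (7) and (8), $\mathbf EU_t\le(1-\alpha/2)\mathbf EU_{t-1}+\alpha\omega/\delta^2$, where we set $U_{-1}=0$. Hence $\mathbf EU_t\le2\omega/\delta^2$, and the lemma follows. ∎

The next lemma is deterministic and concerns one prompt $x$, which we omit from the notation. Define

$$
W_t=\sum_y\nu_t(y)r(y),\qquad H_t^2=\sum_y\big(\sqrt{\nu_t(y)}-\sqrt{\pi_t(y)}\big)^2,\qquad\alpha'=\frac\alpha{1-\alpha},\qquad\mathcal E=\alpha'\delta\sum_{t=0}^nH_t^2 .
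$$

**Lemma 2 (A tracked buffer improves).** *We have $r_C-W_n\le\log(4C)/T+52\,C\mathcal E$.*

*Proof.* Let $V_t$ and $\sigma_t^2$ be the mean and variance of $r$ under $\pi_t$. The total variation distance between $\nu_t$ and $\pi_t$ is at most $H_t$, so $|W_t-V_t|\le H_t$. We rewrite (3) as

$$
\nu_t-\nu_{t-1}=\alpha'(q_t-\nu_t).\tag{9}
$$

*The value hardly decreases.* Write $\nu_t-\pi_t=(\sqrt{\nu_t}-\sqrt{\pi_t})^2+2\sqrt{\pi_t}(\sqrt{\nu_t}-\sqrt{\pi_t})$. By Cauchy–Schwarz,

$$
W_t-V_t=\sum_y(\nu_t-\pi_t)A_t\le H_t^2+2\sigma_tH_t.
$$

The mean reward of $q_t$ is $V_t+\sigma_t^2/\delta$. So (9) gives

$$
W_t-W_{t-1}\ge\alpha'\big(\sigma_t^2/\delta-2\sigma_tH_t-H_t^2\big)\ge-2\alpha'\delta H_t^2 .
$$

Therefore $W_n\ge\max_{0\le t\le n}W_t-2\mathcal E$.

*The value becomes large.* Let $\Delta=r_C-\max_{0\le t\le n}W_t$. We may assume $\Delta>0$. Let $S=\{y:r(y)\ge r_C\}$ and $a_t=\sqrt{\nu_t(S)}\in(0,1]$, so that $a_{-1}\ge C^{-1/2}$.

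The triangle inequality gives $|\sqrt{\pi_t(S)}-a_t|\le H_t$, hence $\pi_t(S)\ge a_t^2-2a_tH_t$. On $S$ we have $q_t\ge k\pi_t$, where $k=1+(r_C-V_t)/\delta$ lies in $[0,2]$ and is at least $1+(\Delta-H_t)/\delta$. It follows that

$$
q_t(S)\ge ka_t^2-4a_tH_t\ge(1+\Delta/\delta)\,a_t^2-5a_tH_t .
$$

By (9),

$$
2a_t(a_t-a_{t-1})\ge a_t^2-a_{t-1}^2\ge\alpha'a_t\big(\Delta a_t/\delta-5H_t\big).
$$

With $c=\alpha'\Delta/(2\delta)\in(0,1/2]$, this reads $(1-c)a_t\ge a_{t-1}-\frac52\alpha'H_t$. Multiply by $(1-c)^t$ and sum over $0\le t\le n$. Using Cauchy–Schwarz, $\sum_t(1-c)^{2t}\le1/c$ and $cn\ge\Delta T/2$, we find

$$
C^{-1/2}\le e^{-\Delta T/2}+\tfrac52\sqrt{2\mathcal E/\Delta}.
$$

One of the two terms on the right is at least $\frac12C^{-1/2}$. So either $\Delta\le\log(4C)/T$ or $\Delta\le50\,C\mathcal E$. Adding $2\mathcal E$ completes the proof. ∎

**Proof of part 1.** On each prompt, $H_t^2\le\mathrm{KL}(\nu_t\|\pi_t)$. Since $\alpha'\le2\alpha$ and $n+1\le2n$, Lemma 1 gives $\mathbf E\,\mathbb E_x\mathcal E\le16T\omega$. It also gives

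$$
\mathbf E\,\mathbb E_x|W_n-V_n|\le2\sqrt\omega\le1/T+T\omega.
$$

Averaging Lemma 2 now yields

$$
V_C^*-\mathbf EV^{\pi_n}\le\frac{1+\log(4C)}T+833\,CT\omega,
$$

which implies (4).

**Proof of part 2.** The weights $A_t+\delta$ are nonnegative. So for every $\theta$,

$$
V^{\pi_\theta}-V^{\pi_t}=\mathbb E_{\pi_t}\Big[(A_t+\delta)\Big(\frac{\pi_\theta}{\pi_t}-1\Big)\Big]\ge J_{\pi_t}(\theta)-J_{\pi_t}(\theta_t).
$$

Define $\Phi_{-1}(\theta)=\mathcal J_{-1}(\theta)-\mathcal J_{-1}(\theta_0)+V^{\pi_0}$, which is at most $1$ by Gibbs' inequality, and

$$
\Phi_t(\theta)=(1-\alpha)\Phi_{t-1}(\theta)+\alpha\big[V^{\pi_t}+J_{\pi_t}(\theta)-J_{\pi_t}(\theta_t)\big].
$$

Then $\Phi_{t-1}(\theta)\le V^{\pi_\theta}+(1-\alpha)^t$. In particular, $\varphi_t=\Phi_{t-1}(\theta_t)$ satisfies $V^{\pi_t}\ge\varphi_t-(1-\alpha)^t$.

The function $\Phi_t$ differs from $\mathcal J_t$ by a constant, so the exact gradient step does not decrease it. Hence $\varphi_{t+1}\ge(1-\alpha)\varphi_t+\alpha V^{\pi_t}$. Together, the last two inequalities show that $\varphi_t-(1-\alpha)^t$ is nondecreasing.

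Since $\varphi_0\ge0$, the recursion also gives $\varphi_k\ge0$ and $\varphi_n\ge\min_{k\le s<n}V^{\pi_s}-(1-\alpha)^{n-k}$. For $t\ge n$ we have $V^{\pi_t}\ge\varphi_n-(1-\alpha)^n$, which proves the claim. ∎

### A.2 Proof of Theorem 2

**Lemma 3 (Sampling error).** *Let $\delta\ge0$, let Assumption 1 hold, and suppose $\|\nabla\log\pi_\theta\|\le\Gamma$. Put $b=(1+\delta)\Gamma$. For $t\le n$, Replay AsymRE satisfies (2) with*

$$
\mathbf E\|e_t\|^2\le c\,b^2\Big(\frac{d\log\big(2+\eta(1+\delta)LnM\big)}M+\frac1m\Big),
$$

*where $c$ is a universal constant.*

*Proof.* Every group gradient has norm at most $b$ and is $(1+\delta)L$-Lipschitz. Let $\hat{\mathcal J}_t$ be the average objective of the buffer after the overwrite at step $t$, and let $\hat{\mathcal J}_{-1}$ be that of the initial buffer. Then $D_t=\nabla\hat{\mathcal J}_t-\nabla\mathcal J_t$ satisfies

$$
D_t=(1-\alpha)D_{t-1}+\alpha\xi_t,\qquad\xi_t=\big(\nabla\ell_{\rm new}-\nabla J_{\pi_t}\big)+\big(\nabla\hat{\mathcal J}_{t-1}-\nabla\ell_{\rm evicted}\big).
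$$

Fix a deterministic $\theta$. The $\xi_t(\theta)$ are martingale differences of norm at most $4b$, and $D_{-1}(\theta)$ is an average of $M$ independent centered vectors of norm at most $2b$. By the Azuma–Hoeffding inequality, for any unit vector $u$, the variable $\langle u,D_t(\theta)\rangle$ is sub-Gaussian with variance proxy

$$
4b^2\alpha+16b^2\alpha^2\sum_{j\ge0}(1-\alpha)^{2j}\le20b^2/M.
$$

The iterates up to time $n$ lie in the ball of radius $\eta nb$ around $\theta_0$. This ball has a net of mesh $b/((1+\delta)LM)$ with at most $(1+2\eta(1+\delta)LnM)^d$ points. Moving to the nearest net point changes $D_t$ by at most $2b/M$.

Take also a $1/2$-net of the unit sphere with at most $5^d$ points. A union bound over both nets, followed by integration of the tail, bounds $\mathbf E\sup_\theta\|D_t(\theta)\|^2$ by the first term of the lemma, the supremum being over the ball. Finally, $e_t-D_t(\theta_t)$ is the minibatch error, whose second moment is at most $b^2/m$. ∎

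To prove Theorem 2, choose

$$
T=\Big\lceil\frac{4\log(4C)}\varepsilon\Big\rceil,\qquad\omega_*=\frac\varepsilon{1800\,CT},\qquad\kappa=\frac{\omega_*}{3B^2},\qquad\eta=\frac1{\kappa M},\qquad n=MT.
$$

The hypothesis on $\varepsilon$ gives $4\varepsilon_0^2\le\omega_*/3$. The step size condition holds when $M\ge2L/\kappa$. The right side of (4) is then at most $\varepsilon$ provided that $\zeta^2\le\omega_*^2/(9B^2)$. By Lemma 3, this holds for some $M=\tilde O(d\Gamma^2B^2/\omega_*^2+L/\kappa)$ and $m=O(\Gamma^2B^2/\omega_*^2)$. ∎

### A.3 Proof of Theorem 3

Let $\bar\phi$ be the feature centered under $\pi_\theta(\cdot|x)$. Then $\|\bar\phi\|\le2$ and $0\preceq F\preceq I$. The derivative of $F$ in a direction $u$ is $\mathbb E_{\pi_\theta}[\langle u,\bar\phi\rangle\bar\phi\bar\phi^\top]$, so $F$ is $2$-Lipschitz in operator norm. Also, $\nabla^2V=\mathbb E_{\pi_\theta}[A^{\pi_\theta}\bar\phi\bar\phi^\top]$, so $V$ is $1$-smooth.

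**Part 1.** Put $v_{-1}=0$. With exact gradients, (5) reads

$$
\alpha\nabla V(\theta_t)=v_t-(1-\alpha)P_tv_{t-1},
$$

where $P_0=I$ and $P_t=I-\eta\delta\bar F_{t-1}$ has norm at most one. Hence

$$
\alpha\langle\nabla V(\theta_t),v_t\rangle\ge\alpha\|v_t\|^2+\frac{1-\alpha}2\big(\|v_t\|^2-\|v_{t-1}\|^2\big).
$$

By smoothness and $\eta\le1$,

$$
V(\theta_{t+1})-V(\theta_t)\ge\frac\eta2\|v_t\|^2+\frac{\eta(1-\alpha)}{2\alpha}\big(\|v_t\|^2-\|v_{t-1}\|^2\big).
$$

Summing gives $V(\theta_n)-V(\theta_0)\ge\frac\eta2\sum_{t<n}\|v_t\|^2\ge0$. Since $V$ is bounded, $v_t\to0$, and so $\nabla V(\theta_t)\to0$.

**Part 2.** We first show that the velocity of the parameters stays close to $w$, and then deduce the bound on the reward.

*The velocity.* Linear rewards give $\nabla V=Fw$. Define

$$
a_t=v_t/\kappa-w,\qquad\tilde e_t=e_t/\kappa,\qquad u_t=a_t+\tilde e_t,\qquad Q_t=u_t^\top\bar F_tu_t .
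$$

Then $\theta_{t+1}-\theta_t=\beta(w+u_t)$. Dividing (5) by $\kappa$ gives $a_0=-(I-\gamma F(\theta_0))w$ and

$$
a_{t+1}=(1-\alpha)(a_t-\gamma\bar F_tu_t)+\alpha b_t,\qquad b_t=-(I-\gamma\bar F_t)w+\kappa^{-1}\big(F(\theta_{t+1})-\bar F_t\big)w .
$$

The Lipschitz bound gives $\|F(\theta_{t+1})-\bar F_t\|\le\beta\|w+u_t\|$. Since $\beta B/\kappa=\eta B\le1/2$, we have $\|b_t\|\le B+\frac12\|w+u_t\|$. Therefore

$$
\|b_t\|^2\le\|a_t\|^2+9B^2+\|\tilde e_t\|^2 .
$$

Next, $a_t=u_t-\tilde e_t$, $\gamma\le1/2$ and $\bar F_t\preceq I$ imply

$$
\|a_t-\gamma\bar F_tu_t\|^2\le\|a_t\|^2-2\gamma Q_t+2\gamma\|\tilde e_t\|\sqrt{Q_t}+\frac\gamma2Q_t\le\|a_t\|^2-\gamma Q_t+2\gamma\|\tilde e_t\|^2 .
$$

By convexity of the squared norm, and since $\alpha\le\min(1/2,\gamma)$,

$$
\|a_{t+1}\|^2\le\|a_t\|^2-\frac\gamma2Q_t+9\alpha B^2+3\gamma\|\tilde e_t\|^2 .
$$

Summing and using $\|a_0\|\le B$, we obtain

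$$
\mathbf E\Big[\beta\sum_{t<n}Q_t\Big]\le\frac{2\kappa B^2}\delta+18T\kappa B^2+\frac{6T\zeta^2}{\kappa^2}.\tag{10}
$$

*The reward.* Interpolate the iterates linearly by a path $\theta(s)$, $s\in[0,T]$, with $\theta(\beta t)=\theta_t$. Its velocity is $w+u(s)$, where $u(s)=u_t$ on the $t$-th segment.

Fix a prompt $x$. Let $\sigma(s)^2$ be the variance of $\langle u(s),\phi\rangle$ under $\pi_{\theta(s)}(\cdot|x)$, and let $\mathcal E_x=\int_0^T\sigma^2\,ds$. By the definition of $\bar F_t$, we have $\mathbb E_x\mathcal E_x=\beta\sum_{t<n}Q_t$.

Along the path, $\dot\pi=\pi\,(A^\pi+\langle u,\bar\phi\rangle)$. So the mean reward $V_x(s)$ satisfies

$$
\dot V_x\ge\mathrm{Var}(r)-\sigma\sqrt{\mathrm{Var}(r)}\ge-\sigma^2/4,
$$

and $V_x(T)\ge\max_sV_x(s)-\mathcal E_x/4$.

Let $\Delta=r_C(x)-\max_sV_x(s)$, and suppose $\Delta>0$. By Cauchy–Schwarz, the probability $p(s)$ of $\{r\ge r_C(x)\}$ satisfies $\dot p\ge\Delta p-\sigma\sqrt p$. Integrating the derivative of $e^{-\Delta s/2}\sqrt p$ gives

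$$
C^{-1/2}\le e^{-\Delta T/2}+\frac12\int_0^Te^{-\Delta s/2}\sigma\,ds\le e^{-\Delta T/2}+\frac12\sqrt{\mathcal E_x/\Delta}.
$$

So $\Delta\le\log(4C)/T+C\mathcal E_x$, which also holds if $\Delta\le0$. We conclude that

$$
r_C(x)-V_x(T)\le\log(4C)/T+\tfrac54C\mathcal E_x.
$$

Averaging and applying (10) proves the bound. For the polynomial cost, choose $T$, then $\kappa$, and then $M$ and $m$ using Lemma 3 with $\Gamma=2$ and $L=1$. ∎

## Appendix B. Proofs of Theorems 4, 5 and 6

### B.1 Proof of Theorem 4

There are two equally likely prompts. Each has a right response with reward $1$ and a wrong response with reward $0$. Wrong responses have feature $0$. The right responses have features $\phi_1=\frac13(1,0)$ and $\phi_2=\frac13(-2,1)$. The reward is linear with $w=(3,9)$.

Let $p_i$ be the success probability on prompt $i$, and let $l_i$ be its logit. Put $\tau=(1-\delta_+)/2$. Choose the base model so that $p_1=1-\tau$ and $l_1+l_2=\log(\tau/12)$. Then $e^{l_2}=\tau^2/(12(1-\tau))$, so initially $1/C\le p_2\le1/25$.

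If $\mu$ has success probabilities $\mu_i$, then

$$
\nabla J_\mu=\tfrac12(c_1\phi_1+c_2\phi_2),\qquad c_i=\mu_i(1-\mu_i)+\delta(\mu_i-p_i).
$$

A unit step in this direction changes $l_1$ by $(c_1-2c_2)/18$ and changes $l_1+l_2$ by $(3c_2-c_1)/18$.

We prove by induction that $l_1$ never decreases and $l_1+l_2$ never increases. It suffices to check that $c_1\ge\max(0,3c_2)$ for each term of the update.

Let $\mu$ be the current policy or an earlier one. The induction hypothesis gives $1-\tau\le\mu_1\le p_1$ and $p_2\le\mu_2$. It also gives

$$
\mu_2\le\frac\tau{12}\cdot\frac{1-\mu_1}{\mu_1}\le\frac\tau6(1-\mu_1).
$$

Hence

$$
c_1\ge(1-\mu_1)(\mu_1-\delta_+)\ge\tau(1-\mu_1),\qquad c_2\le(1+\delta_+)\mu_2\le\frac\tau3(1-\mu_1),
$$

as required. For $\nabla\mathcal J_{-1}$ the coefficients are $c_i=\delta(\mu_i-p_i)$ with $\mu=\pi_0$. If $\delta\le0$, they satisfy $c_1\ge0\ge c_2$.

It follows that $p_2$ never increases, so $V^{\pi_t}\le(1+1/25)/2=0.52$. ∎

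### B.2 Proof of Theorem 5

Let $y\in\{0,1,2,3\}$, $r(y)=y/3$ and $a=1+240D$. Take $\phi(y)=\frac12(y/3,\psi_y)$ with $\psi=(1/a,0,0,1)$. The reward is linear with $w=(2,0)$. Let $\tau=1/(7a^2)$ and $\pi_0\propto(1,1,1,\tau)$, so that $V_C^*=1$ for $C=1+21a^2$.

The vector

$$
k=(-a,\ 2a+1,\ -a-2,\ 1)
$$

spans the orthogonal complement of the constants and the two features. So if $\mu$ belongs to the model, a positive distribution $\pi$ belongs to it exactly when $\sum_yk_y\log(\pi_y/\mu_y)=0$.

We show that each stage preserves the condition

$$
\mu_3\le\tau\min(\mu_0,\mu_1,\mu_2),\tag{11}
$$

which implies $V^\mu\le0.7$.

Assume (11). Let $\delta\in[1,D]$ be the current offset and put $h=1/(3\delta)$. The numbers $c_y=1+A^\mu(y)/\delta=c_0+hy$ lie in $[0.3,2]$, and $J_\mu=\delta\sum_yc_y\mu_y\log\pi_\theta(y)$. For $0\le\xi<c_3\mu_3$, define

$$
\pi^\xi_y=c_y\mu_y-\xi k_y,\qquad f(\xi)=\sum_yk_y\log(\pi^\xi_y/\mu_y).
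$$

We have $\pi_y^\xi\ge c_0\mu_y$ for $y\le2$. For $y=0$ and $y=2$, this holds because $k_y<0$. For $y=1$, it holds because $\xi k_1/\mu_1\le2(2a+1)\tau\le1/a\le h$. Thus $\pi^\xi$ is a positive distribution, and $f(\xi)\to-\infty$ as $\xi\uparrow c_3\mu_3$.

Since $c_2>c_1$,

$$
f(0)=-a\log\Big(1-\frac{h^2}{c_1^2}\Big)+\log\Big(1-\frac{h^2}{c_2^2}\Big)\ge\frac{(a-1)h^2}4\ge20h .
$$

For $\xi\le3h\mu_3$ we also have $\pi_3^\xi\ge c_0\mu_3$. Using (11) and $k_0^2+k_1^2+k_2^2\le7a^2$, we get on this range

$$
|f'(\xi)|=\sum_y\frac{k_y^2}{\pi_y^\xi}\le\frac2{0.3\,\mu_3}.
$$

Hence $f(3h\mu_3)\ge0$, and $f$ has a root $\xi\ge3h\mu_3$.

At this root, $\pi^\xi$ belongs to the model and has the same feature means as $(c_y\mu_y)_y$. It is therefore the maximizer of the strictly concave function $J_\mu$. Finally, $\pi^\xi_3/\mu_3\le c_0\le\pi^\xi_y/\mu_y$ for $y\le2$, so $\pi^\xi$ satisfies (11). ∎

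### B.3 Proof of Theorem 6

Put $c=(1-\delta)/2$ and $T_0=(2/\delta)\log(6/c)$. The product $\eta n=T/\kappa\ge1$ does not depend on $n$. Set

$$
f_0=\frac c{2\eta n},\qquad Z=5\eta n,\qquad L=\frac{320\log n}{\delta c^2}.
$$

**The model.** The parameters are $(u_1,u_2,z)$, all initially zero. There are two equally likely prompts. The first token is either right (reward $1$) or wrong (reward $0$).

- On prompt 1, the logit of the right token is $\log\frac{1-f_0}{f_0}+u_1$. A wrong token is followed by $H$ independent bits $b_j\in\{\pm1\}$, with probabilities proportional to $\exp(b_jz\sqrt{L/H})$.
- On prompt 2, the logit is $u_2-\chi(z-Z)$, where $\chi(0)=0$ and $\chi'(s)=\min(1,\max(0,s))$.

Assumption 1 holds with constant $L$, and Assumption 2 holds exactly with $w=(1,1,0)$. Since $f_0\le1/4$, we have $V^*_2=1$ and $V^{\pi_0}\ge5/8$. The only nonzero error is $e_k=(0,0,1/n)$, at time $k=n/2$.

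**The buffer acquires negative mass.** Let $f_t$ be the failure probability on prompt 1, and let $N_t$ be minus the $\nu_t$-mass of the wrong responses to that prompt. Then $N_{-1}=-f_0$ and

$$
N_t=(1-\alpha)N_{t-1}+\alpha f_t\Big(\frac{1-f_t}\delta-1\Big),\qquad u_{1,t+1}-u_{1,t}=\frac\gamma2(f_t+N_t).
$$

These equations do not involve $z$.

As long as the failure probability has stayed at most $2f_0$, we have $|N_t|\le2f_0/\delta$, so $u_1$ moves by at most $2\eta f_0$ per step. Since $|\log(f_t/f_0)|\le|u_{1,t}|$, induction gives $|u_{1,t}|\le1/2$ and $f_t\in[f_0/2,2f_0]$ for all $t\le n$.

In particular $f_t\le c$, so $(1-f_t)/\delta-1\ge c$. For $k\le t\le n$ it follows that

$$
N_t\ge\frac{cf_0}2-\frac32f_0\,e^{-\delta T/2}\ge\frac{cf_0}4.
$$

Hence $\frac{\gamma L}2N_t\ge2\lambda$ on this range, where $\lambda=10(\log n)/n$.

**The negative mass amplifies the error.** For a wrong response to prompt 1, the $z$-score is

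$$
\sqrt{L/H}\sum_jb_j-g_H(z),\qquad g_H(z)=\sqrt{LH}\tanh\big(z\sqrt{L/H}\big).
$$

Let $Q_t$ be the contribution of prompt 1 to the step $s_t=z_{t+1}-z_t$. New data have mean $z$-score zero. Therefore $Q_0=0$ and

$$
Q_{t+1}=(1-\alpha)\Big(Q_t+\frac\gamma2N_t\big(g_H(z_{t+1})-g_H(z_t)\big)\Big).
$$

As $H\to\infty$, $g_H(z)\to Lz$ locally uniformly. For fixed $n$, the first $n$ iterates then converge to those obtained with $g_H(z)$ replaced by $Lz$. It suffices to treat this limit and afterwards take $H$ large.

On prompt 2, the masses that $\nu_t$ and $\pi_t$ give to the right token differ by at most $2/\delta$. So this prompt moves each of $u_2$ and $z$ by at most $\eta$ per step, and it does not move $z$ while $z_t\le Z$. Consequently $z_t=Q_t=0$ for $t\le k$, $s_k=\eta/n$, and $Q_{k+1}\ge\lambda\eta/n$.

For large $n$ we have $(1-\alpha)(1+\lambda)>1$. We claim that for $k<t<n$,

$$
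Q_t/2\le s_t\le2Q_t,\qquad Q_{t+1}\ge(1-\alpha)(1+\lambda)Q_t .
$$

The second inequality follows from the first and the recursion for $Q_t$. We prove the first by induction. If $z_t\le Z$, then $s_t=Q_t$. Otherwise, the induction hypothesis gives $5\eta n<z_t\le\eta+2nQ_t$. Then $Q_t\ge2\eta$, and $|s_t-Q_t|\le\eta\le Q_t/2$.

Since $\alpha=\delta T/n$ and $\lambda=10(\log n)/n$, we conclude that

$$
z_n\ge\frac{Q_{n-1}}2\ge\frac{\lambda\eta}{2n}\big[(1-\alpha)(1+\lambda)\big]^{n/2-2}=n^{2-o(1)}.
$$

Meanwhile $Z$ and $|u_{2,n}|\le\eta n$ remain bounded. The success probability on prompt 2 therefore tends to zero, and $V^{\pi_n}\le1/2+o(1)$. ∎
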